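\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bb}{\mathbb}
\newcommand{\q}{\mathcal}
\newcommand{\one}{\mathbf 1}
\newcommand{\ev}{\mathbf e}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Convergence of ePIE with constant step sizes\\ and the cost of the scan order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Ptychographic Iterative Engine (ePIE) recovers an object and an unknown window from $R$ diffraction patterns, using one pattern at a time. It is run with constant step sizes, a regime that existing guarantees do not cover. For exact, oversampled data on a square grid, we prove local linear convergence to the true pair up to the inherent ambiguities. With random reshuffling, the radius of convergence does not depend on $R$. We then show that the order of the patterns changes the complexity of the algorithm by powers of $R$. Random reshuffling halves the error in $\Theta(R)$ sweeps, and no order does better. Every line-by-line order needs $\Omega(R^2)$ sweeps. For windows of separable modulus, the best order that moves between neighboring positions needs $\Theta(R^2)$. The raster order run back and forth needs $\Theta(R^3)$, and no sequence of sweeps does worse. A window step size of order $1/R$ removes these gaps.

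\medskip
\textbf{Keywords:} blind ptychography, ePIE, constant step size, random reshuffling, lower bounds.

\textbf{MSC Codes:} 78A46, 47J25, 65F10, 90C26.
\end{abstract}

\section{Introduction}

Ptychography forms an image from the diffraction patterns of many overlapping regions of an object. The problem is called blind if the illumination, known as the window or the probe, has to be found from the same data. One of the standard solvers is ePIE \cite{MR}, which grew out of the PIE algorithm for a known window \cite{RF}. It goes through the scan positions one by one and corrects both unknowns at each of them. The user chooses two step sizes, usually constant, and the order of the positions. Two rules for the order are common: move to a neighboring position, or shuffle all positions anew for every sweep \cite{M23}.

Neither choice is explained by the available theory. For a known window, projection methods that use all patterns at once converge locally at a linear rate \cite{CF}, and PIE has been analyzed as a stochastic gradient method \cite{M22}. In the blind case, convergence to critical points is known for several alternating schemes \cite{HLST,CEM,FM}, while the survey \cite{CYM} lists the convergence of ePIE-type methods as unknown. The closest result is due to Melnyk \cite{M23}. He proves that the loss values of ePIE converge almost surely if the positions are sampled independently and the step sizes decay. With Tikhonov regularization and smoothing added, the gradients also tend to zero. He leaves constant step sizes as an open problem. More recent work gives one-step residual bounds for a modified update \cite{ZDJD} or again uses decaying step sizes \cite{MTFD}. We know of no result showing that ePIE with constant step sizes recovers the object, and of none that distinguishes the two rules for the order.

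In this paper, we prove that unmodified ePIE converges locally to the true solution, and we determine how its speed depends on the order. The table gives the worst-case number of sweeps needed to halve a small error, for fixed step sizes and a fixed window, as the number $R$ of scan positions grows.

\begin{center}
\begin{tabular}{ll}
\toprule
Order of the positions & Sweeps\\
\midrule
Best possible order & $\Theta(R)$\\
Random reshuffling & $\Theta(R)$\\
Best walk through neighbors (separable window modulus) & $\Theta(R^2)$\\
Any line-by-line order, such as raster or snake & $\Omega(R^2)$\\
Raster order, back and forth & $\Theta(R^3)$\\
Worst possible sequence of sweeps & $\Theta(R^3)$\\
\bottomrule
\end{tabular}
\end{center}

Informally, the gaps arise as follows. The window is updated in every step, but an object pixel only a few times per sweep. Within one region, a smooth phase error of the object looks like a linear ramp, and the window quickly learns the opposite ramp. At a neighboring position almost the same ramp is needed, so the new pattern seems to be fitted already. The window thus hides the error of the object from the algorithm, while a jump to a distant position exposes it.

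Near a solution, ePIE behaves like a block Kaczmarz method, and local convergence of nonlinear Kaczmarz methods is a classical subject \cite{HLS}. Our stopping argument follows the one used for randomized Kaczmarz phase retrieval in \cite{JG,TV}. It is also known that the order can matter. On specially constructed quadratics, cyclic and symmetrized orders lose a factor quadratic in the number of coordinates \cite{SY,XXS}, and random permutations repair the cyclic example \cite{LW}. The general bounds for cyclic and shuffled orders in \cite{OZ} both lose the square of the largest eigenvalue of the system. Here that eigenvalue is of order $R$, so bounds of this type cannot separate the orders. Our results show that the full quadratic gap occurs in blind ptychography for every object satisfying our standing assumption.

Section~\ref{sec:prelim} describes the model and the algorithm. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} discusses what remains open.

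\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Complex vectors are regarded as elements of a real Euclidean space with $\ip{a}{b}=\RE\sum_j\overline{a_j}b_j$. The symbol $\circ$ is the entrywise product. Quotients, moduli, $\exp$ and $\sgn a=a/|a|$ also act entrywise. The vector of ones is $\one$, and $\ev_1,\ev_2$ are the unit vectors of $\bb Z^2$. The letters $c,C$ denote positive constants that may change from line to line. Their dependencies are listed after Assumption~\ref{ass}.

\subsection{Mathematical model and ambiguities}

Let $1\le s<\delta$ and $N\ge2$ be integers. The support of the window, the scan positions and the object domain are
\[
W=\{0,\dots,\delta-1\}^2,\qquad \q R=s\{0,\dots,N-1\}^2,\qquad \Omega=\q R+W,
\]
so that $R=N^2$. For $z\in\bb C^\Omega$ we write $z_{[r]}=(z_{r+u})_{u\in W}$. Fix $M\ge2\delta-1$ and let
\[
(F\psi)_k=M^{-1}\sum_{u\in W}\psi_u\exp(-2\pi i\,k\cdot u/M),\qquad k\in\{0,\dots,M-1\}^2,
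\]
be the oversampled Fourier transform, which is an isometry. An object $x\in\bb C^\Omega$ and a window $w\in\bb C^W$ produce the data
\begin{equation}\label{eq:data}
y_r=|F(x_{[r]}\circ w)|^2,\qquad r\in\q R.
\end{equation}

We call an exit wave $\psi\in\bb C^W$ \emph{regular} if $\psi$ and $F\psi$ have no zero entries and $\RE(\overline{F\psi}\circ F\xi)=0$ holds only for $\xi\in i\bb R\psi$.

\begin{lemma}\label{l:generic}
The regular exit waves form an open set of full measure.
\end{lemma}
\begin{proof}
The map $\xi\mapsto\RE(\overline{F\psi}\circ F\xi)$ annihilates $i\psi$. Hence the last condition says that one of its minors of order $2\delta^2-1$ is nonzero. These minors are polynomials in $\RE\psi$ and $\IM\psi$, so one example suffices. Let $\psi$ be the unit impulse at $u=0$. Since $M\ge2\delta-1$, the equation $\RE F\xi=0$ gives $\xi_u+\overline{\xi_{-u}}=0$ for all $u$, where $\xi$ is extended by zero. As $W\cap(-W)=\{0\}$, this forces $\xi\in i\bb R\psi$. The other two conditions remove finitely many hyperplanes.
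\end{proof}

We describe a pair $(z,v)$ by its logarithmic error $h=(\phi,\theta)\in\bb C^\Omega\times\bb C^W$, where
\[
z=x\circ\exp\phi,\qquad v=w\circ\exp\theta .
\]
Let $\q N$ be the real linear space of all $h$ of the form
\begin{equation}\label{eq:N}
\phi_j=p_j+i\kappa\cdot j,\qquad \theta_u=-p_u-i\kappa\cdot u+i\tau,
\end{equation}
with $\kappa\in\bb R^2$, $\tau\in\bb R$ and an $s\bb Z^2$-periodic function $p:\bb Z^2\to\bb C$. For such $h$ we have $\phi_{[r]}+\theta\in i\bb R\one$, so $(z,v)$ produces the data \eqref{eq:data}. The space $\q N$ collects the global phase, linear phase and scaling ambiguities \cite{FC} and the raster grid pathology \cite{F}.

\subsection{Extended Ptychographic Iterative Engine}

We use ePIE in the form stated in \cite{M23}, with the window restricted to $W$. Step $t$ selects $r=r_t\in\q R$ and, with $(z,v)=(z^{t-1},v^{t-1})$, computes
\begin{equation}\label{eq:epie}
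\begin{gathered}
\psi=z_{[r]}\circ v,\qquad \psi'=F^*(\sqrt{y_r}\circ\sgn F\psi),\\
z^t_{[r]}=z_{[r]}+\alpha\,\frac{\overline v\circ(\psi'-\psi)}{\norm v_\infty^2},\qquad
v^t=v+\beta\,\frac{\overline{z_{[r]}}\circ(\psi'-\psi)}{\norm z_\infty^2}.
\end{gathered}
\end{equation}
The other object pixels are unchanged. In our results each step multiplies the entries by factors close to one, and $h^t$ is obtained from $h^{t-1}$ by adding their principal logarithms.

A \emph{sweep} consists of $R$ steps that use every position once. We consider the following orders.
\begin{itemize}
\item \emph{Random reshuffling.} The sweeps are independent uniform permutations of $\q R$.
\item \emph{Neighbor walks.} These are all sequences with $r_{t+1}-r_t\in\{0,\pm s\ev_1,\pm s\ev_2\}$. An example is the \emph{crossed snake}. Its odd sweeps traverse the successive rows in alternating directions, its even sweeps do the same with the columns, and each sweep starts in the corner where the previous one ended.
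\item \emph{Line-by-line orders.} Each sweep treats the rows $\{s(k_1,k_2):0\le k_1<N\}$ in increasing or decreasing order of $k_2$. The order within each row is arbitrary.
\item \emph{Back-and-forth raster.} Odd sweeps visit $s(k_1,k_2)$ in increasing order of $k_1+Nk_2$, and even sweeps in decreasing order.
\end{itemize}

\begin{assumption}\label{ass}
All exit waves $x_{[r]}\circ w$ lie in a compact set $\q K$ of regular exit waves. The numbers $\alpha,\beta_0>0$ satisfy $\alpha+\beta_0\le2$, with strict inequality if $|w|$ is constant, and $\beta_0/R\le\beta\le\beta_0$.
\end{assumption}

All constants, including those in $O(\cdot)$, depend only on $s,\delta,M,w,\q K,\alpha,\beta_0$. They do not depend on $N$, $x$ or $\beta$. The main case is $\beta=\beta_0$, which includes $\alpha=\beta=1$ for every window of nonconstant modulus.

By Lemma~\ref{l:generic}, almost every pair $(x,w)$ admits a set $\q K$. One set can also serve objects of all sizes. Indeed, fix a finite set $\q A\subset\bb C\setminus\{0\}$ of transmission values. For almost every $w$, all the waves $a\circ w$ with $a\in\q A^W$ are regular. A small compact neighborhood of them covers every object whose pixels lie close enough to $\q A$. The choice $\q A=\{1\}$ gives weakly scattering objects.

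We measure errors with the weights
\[
m_j=\frac{|x_j|^2\norm w_\infty^2}{\alpha},\qquad n_u=\frac{|w_u|^2\norm x_\infty^2}{\beta},
\]
which satisfy $c\le m_j\le C$ and $c\le\beta n_u\le C$. Put
\[
\ip{\theta}{\theta'}_n=\ip{\theta}{n\circ\theta'},\qquad
\ip{h}{h'}_*=\ip{\phi}{m\circ\phi'}+\ip{\theta}{\theta'}_n .
\]
Let $h^\perp$ be the component of $h$ orthogonal to $\q N$ in this inner product. The error up to ambiguities is
\[
D(h)=\norm{h^\perp}_* .
\]
For small $h$, the norm $\norm h_*$ is comparable to $\norm{z-x}_2+\beta^{-1/2}\norm{v-w}_2$.

\section{Our contribution}\label{sec:results}

Assumption~\ref{ass} is in force from now on. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
1&\text{for random reshuffling},\\
1+\beta^2R&\text{for the crossed snake},\\
1+\beta^2R^2&\text{for an arbitrary sequence of sweeps}.
\end{cases}
\end{equation}

\begin{theorem}[Convergence of ePIE with constant step sizes]\label{t:upper}
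There are constants $c,C>0$ with the following property. If $\norm{h^0}_*\le c\,\Gamma^{-1/2}$, then there is an event $G$ on which the iterates \eqref{eq:epie} converge to a pair equal to $(x,w)$ up to the ambiguities \eqref{eq:N}, and
\[
\bb E\big[1_G\,D(h^{2kR})^2\big]\le\Big(1-\frac{c}{\Gamma R}\Big)^kD(h^0)^2,\qquad k\ge0 .
\]
For random reshuffling, $\bb P(G)\ge1-C\norm{h^0}_*$. In the other two cases the statement holds deterministically.
\end{theorem}

Thus $O(\Gamma R\log(1/\varepsilon))$ sweeps reduce the error by a factor $\varepsilon$, without regularization, smoothing or decay of the step sizes. For random reshuffling, the admissible initial error does not shrink as the field of view grows, although the conditioning of the problem deteriorates.

The next theorem shows that none of the three rates can be improved. We say that $|w|$ is \emph{separable} if $|w_u|$ is the product of a function of $u_1$ and a function of $u_2$. Flat and isotropic Gaussian profiles on $W$ are separable, whatever the phase of $w$.

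\begin{theorem}[The cost of the order]\label{t:lower}
There are constants $c,N_0>0$ with the following property. Let $N\ge N_0$ and consider one of these classes of sequences $(r_t)$, together with the number $S$:
\begin{enumerate}
\item all sequences in $\q R$, with $S=R$;
\item all neighbor walks, provided that $|w|$ is separable, with $S=\beta^2R^2$;
\item all line-by-line orders, with $S=\beta R^2$;
\item the back-and-forth raster, with $S=\beta^2R^3$.
\end{enumerate}
Then there is a nonzero, purely imaginary $h\in\q N^\perp$ such that, for all sufficiently small $\varepsilon>0$ and every sequence in the class, ePIE started at $h^0=\varepsilon h$ satisfies
\[
D(h^t)\ge\tfrac12D(h^0)\qquad\text{for all }t\le cSR .
\]
\end{theorem}

In other words, a certain phase error survives for $cS$ sweeps. The same initial error works for the whole class, so choosing the positions adaptively does not help. The bounds hold for every object that satisfies Assumption~\ref{ass}. For $\beta=\beta_0$, the two theorems give the table in the introduction.

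\subsection{Choice of the window step size}

Sometimes the order is imposed, for instance when the patterns have to be read as they were recorded. The two theorems then tell us how to choose $\beta$ in the range $[\beta_0/R,\beta_0]$.

A line-by-line order attains the optimal $O(R)$ sweeps if and only if $\beta=O(1/R)$, and with this choice every sequence of sweeps is optimal. This is the scale of the window step in the alternating scheme of \cite{FM}. For separable $|w|$, the best neighbor walk needs $\Theta(R+\beta^2R^2)$ sweeps, so the threshold is $\beta=O(R^{-1/2})$. Random reshuffling is optimal over the whole range. In particular, the slowdown is caused by the window update.

\section{Proofs}\label{sec:proofs}

Let $P$ be the orthogonal projection of $\bb C^W$ with kernel $i\bb R\one$. It removes the mean phase and leaves real parts unchanged. Writing $\theta=P\theta+ib\one$ with $b\in\bb R$, we see that
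\begin{equation}\label{eq:centered}
\ip{i\one}{\theta}_n=0\quad\Longrightarrow\quad\norm\theta_2\le C\norm{P\theta}_2 .
\end{equation}

\subsection{A descent lemma for one step}

\begin{lemma}\label{l:step}
For each $r\in\q R$ there is a symmetric real-linear operator $H_r$ on $\bb C^W$ with $cP\preceq H_r\preceq CP$ such that the following holds. For $h=(\phi,\theta)$ put
\[
\chi=\phi_{[r]}+\theta,\qquad\rho=\norm{P\chi}_2,\qquad g=H_r\chi .
\]
Let $L_rh$ be obtained from $h$ by subtracting $g_u/m_{r+u}$ from $\phi_{r+u}$ and $g_u/n_u$ from $\theta_u$ for all $u\in W$.
\begin{enumerate}
\item The map $L_r$ is self-adjoint for $\ip\cdot\cdot_*$. It fixes every $h$ with $\rho=0$, in particular every $h\in\q N$, and
\begin{equation}\label{eq:descent}
c\rho^2\le\norm h_*^2-\norm{L_rh}_*^2\le C\rho^2 .
\end{equation}
\item There is a constant $\eta_0>0$ such that, if $\eta:=\norm{\RE\phi}_\infty+\norm{\RE\theta}_\infty+\rho\le\eta_0$, then the ePIE step at $r$ maps $h$ to $L_rh+\omega$. Here $\omega=(\omega^z,\omega^v)$, the vector $\omega^z$ is supported in $r+W$, and
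\[
\norm{\omega^z}_2\le C\eta\rho,\qquad\norm{\omega^v}_2\le C\beta\eta\rho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_0=x_{[r]}\circ w$ and $\sigma=\sgn F\psi_0$, and define
\[
\Pi\xi=F^*\big(\sigma\circ\RE(\overline\sigma\circ F\xi)\big),\qquad
H_r\chi=\overline{\psi_0}\circ\Pi(\psi_0\circ\chi).
\]
The operator $\Pi$ is symmetric and $\ip{\xi}{\Pi\xi}=\norm{\RE(\overline\sigma\circ F\xi)}_2^2$. Hence its spectrum lies in $[0,1]$, its kernel is $i\bb R\psi_0$ by regularity, and
\begin{equation}\label{eq:complement}
\ip{\xi}{\Pi\xi}+\ip{i\xi}{\Pi(i\xi)}=\norm\xi_2^2 .
\end{equation}
Compactness of $\q K$ gives $cP\preceq H_r\preceq CP$. The form $\ip{h'}{h-L_rh}_*=\ip{\phi'_{[r]}+\theta'}{H_r\chi}$ is symmetric, so $L_r$ is self-adjoint. With $\xi=\psi_0\circ\chi$, expanding the square gives
\[
\norm h_*^2-\norm{L_rh}_*^2=2\ip{\xi}{\Pi\xi}-\sum_{u}\Big(\alpha\frac{|w_u|^2}{\norm w_\infty^2}+\beta\frac{|x_{r+u}|^2}{\norm x_\infty^2}\Big)|(\Pi\xi)_u|^2 .
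\]
The upper bound in \eqref{eq:descent} follows.

The bracket is at most $\Lambda_u:=\alpha|w_u|^2/\norm w_\infty^2+\beta_0$. By Assumption~\ref{ass}, all $\Lambda_u\le2$ and some $\Lambda_u<2$. We regard $\Lambda$ as a diagonal operator and claim that $\norm{\Lambda^{1/2}\Pi^{1/2}}^2<2$. Otherwise a maximizing unit vector $\zeta$ satisfies $\Pi\zeta=\zeta$. By \eqref{eq:complement}, $i\zeta$ lies in the kernel of $\Pi$, so $\zeta\in\bb R\psi_0$. Then $\zeta$ has no zero entries and $\norm{\Lambda^{1/2}\zeta}_2^2<2$, a contradiction. By compactness, the squared norm is at most $2-c$ on $\q K$. The last sum is therefore at most $(2-c)\ip\xi{\Pi\xi}$, which gives the lower bound.

For the second part, we have $\psi=\psi_0\circ\exp\chi$ in \eqref{eq:epie}, and
\[
\psi-\psi'=F^*\big((|F\psi|-|F\psi_0|)\circ\sgn F\psi\big).
\]
As a function of $\psi$, this is smooth near $\psi_0$, uniformly on $\q K$, and its derivative at $\psi_0$ is $\Pi$. The quotient $\gamma=(\psi-\psi')/\psi$ is invariant under a global phase, so it depends only on $P\chi$. Therefore $\gamma=g/|\psi_0|^2+O(\rho^2)$. The step multiplies $z_{r+u}$ and $v_u$ by
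\[
1-\alpha\frac{|v_u|^2}{\norm v_\infty^2}\gamma_u\qquad\text{and}\qquad1-\beta\frac{|z_{r+u}|^2}{\norm z_\infty^2}\gamma_u ,
\]
respectively. Both fractions differ from their values at $(x,w)$ by a factor $1+O(\eta)$. Taking logarithms gives the increments $-g_u/m_{r+u}+O(\eta\rho)$ and $-g_u/n_u+O(\beta\eta\rho)$.
\end{proof}

\subsection{Controlling the error by the residuals}

We first compare the error with the variance of its restrictions to the regions. Let $\phi^\av=R^{-1}\sum_r\phi_{[r]}$ and
\[
\q V(h)=\sum_{r\in\q R}\norm{P(\phi_{[r]}-\phi^\av)}_2^2,\qquad
\q Q(h)=\q V(h)+\beta^{-1}\norm{P(\theta+\phi^\av)}_2^2 .
\]
The next lemma is a quantitative form of Fannjiang's observation \cite{F} that the block phases of a raster scan form an arithmetic progression.

\begin{lemma}\label{l:poincare}
For every $h$ we have $D(h)^2\le CR\,\q Q(h)$ and $\norm{\RE h^\perp}_*^2\le C\q Q(h)$.
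\end{lemma}
\begin{proof}
Write $\phi_{[r]}=\phi^\av+ib_r\one+\zeta_r$ with $b_r\in\bb R$ and $\sum_r\norm{\zeta_r}_2^2=\q V$. Let $\ell\in\{1,2\}$, $r,r+s\ev_\ell\in\q R$ and $u,u+s\ev_\ell\in W$. Such $u$ exist because $s<\delta$. Evaluating $\phi$ at $r+s\ev_\ell+u$ through both regions gives
\begin{equation}\label{eq:overlap}
\phi^\av_{u+s\ev_\ell}-\phi^\av_u=i(b_{r+s\ev_\ell}-b_r)+(\zeta_{r+s\ev_\ell})_u-(\zeta_r)_{u+s\ev_\ell}.
\end{equation}
Let $s\kappa_\ell$ be the mean of $b_{r+s\ev_\ell}-b_r$ over the $N(N-1)$ admissible $r$. Averaging \eqref{eq:overlap} shows that its left-hand side equals $is\kappa_\ell+O(\sqrt{\q V/R})$. Consequently, there is a periodic $p$ with
\[
\phi^\av_u=p_u+i\kappa\cdot u+O(\sqrt{\q V/R}),\qquad u\in W .
\]
Returning to \eqref{eq:overlap}, we also obtain $\sum_r|b_{r+s\ev_\ell}-b_r-s\kappa_\ell|^2\le C\q V$. The graph Laplacian of the $N\times N$ grid has spectral gap $4\sin^2(\pi/2N)\ge4/R$. Hence there is $b\in\bb R$ with $\sum_r|b_r-b-\kappa\cdot r|^2\le CR\q V$.

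Define $h'\in\q N$ by $\phi'_j=p_j+i\kappa\cdot j+ib$ and $\theta'_u=-p_u-i\kappa\cdot u+i\tau$, where $\tau$ is the mean of $\IM(\theta+\phi^\av)$. Then
\begin{align*}
(\phi-\phi')_{[r]}&=i(b_r-b-\kappa\cdot r)\one+\zeta_r+O(\sqrt{\q V/R}),\\
\theta-\theta'&=P(\theta+\phi^\av)+O(\sqrt{\q V/R}).
\end{align*}
Since $\beta R\ge\beta_0$, this gives $\norm{h-h'}_*^2\le CR\q Q$ and $\norm{\RE(h-h')}_*^2\le C\q Q$. Finally, $\q N$ is the orthogonal sum of its real and its purely imaginary elements, so $\norm{\RE h^\perp}_*\le\norm{\RE(h-h')}_*$.
\end{proof}

Now consider steps $t=1,\dots,T$ that use each position at most twice. They may be linear steps $h^t=L_{r_t}h^{t-1}$ or ePIE steps with $\eta\le\eta_0$. Put
\[
\rho_t=\norm{P(\phi^{t-1}_{[r_t]}+\theta^{t-1})}_2,\qquad
\tilde\rho_t=\norm{P(\phi^{0}_{[r_t]}+\theta^{t-1})}_2,\qquad
\q E=\sum_{t=1}^T\rho_t^2 .
\]
By Lemma~\ref{l:step}, step $t$ changes $\phi$ by $O(\rho_t)$ on $r_t+W$ and changes $\theta$ by $O(\beta\rho_t)$. Each pixel is involved in at most $2\delta^2$ steps. Therefore
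\begin{equation}\label{eq:frozen}
\sum_{j\in\Omega}\max_{t\le T}|\phi^t_j-\phi^0_j|^2\le C\q E
\qquad\text{and hence}\qquad\sum_{t=1}^T\tilde\rho_t^2\le C\q E .
\end{equation}
Let $I$ be an interval of steps and let $\vartheta$ be the window error before or after one of them. For $t\in I$ we have $\norm{\vartheta-\theta^{t-1}}_2^2\le C\beta^2|I|\sum_{t'\in I}\rho_{t'}^2$. Thus
\begin{equation}\label{eq:block}
\sum_{t\in I}\norm{P(\phi^0_{[r_t]}+\vartheta)}_2^2\le C(1+\beta^2|I|^2)\sum_{t\in I}(\rho_t^2+\tilde\rho_t^2).
\end{equation}

We call two consecutive sweeps a \emph{round}. The following lemma is the only place where the order enters the upper bounds.

\begin{lemma}\label{l:order}
Fix $h^0$ and suppose that every realization of the round starting at $h^0$ consists of steps as above. Then $\q Q(h^0)\le C\Gamma\,\bb E\q E$, with $\Gamma$ as in \eqref{eq:Gamma}.
\end{lemma}
\begin{proof}
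Apply \eqref{eq:block} with $\vartheta=\theta^0$ to the first $\min\{R,\lceil1/\beta\rceil\}$ steps, for which $c\le\beta|I|\le C$. Together with the triangle inequality, this gives
\[
|I|\,\norm{P(\theta^0+(\phi^0)^\av)}_2^2\le C\q E+2\q V ,
\]
and so $\q Q\le C(\q E+\q V)$. It remains to bound $\q V$. With $X_r=P\phi^0_{[r]}$, we have $\q V=\min_a\sum_r\norm{X_r-a}_2^2$.

For arbitrary sweeps, \eqref{eq:block} applied to the first sweep gives $\q V\le C(1+\beta^2R^2)\q E$.

For the crossed snake, let $E_1$ and $E_2$ average $X$ over rows and over columns. They are commuting orthogonal projections whose product is the overall mean. Hence $\q V\le\norm{X-E_1X}_2^2+\norm{X-E_2X}_2^2$. Every row and every column is visited in an interval of $N$ steps, and these intervals are disjoint. So \eqref{eq:block} gives $\q V\le C(1+\beta^2N^2)\q E$.

For random reshuffling, we use $\norm{X_{r_{t+1}}-X_{r_t}}_2\le\tilde\rho_{t+1}+\tilde\rho_t+C\rho_t$. The array $X$ does not depend on the permutation, and $(r_t,r_{t+1})$ is uniform on the pairs of distinct positions. Therefore
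\[
C\,\bb E\q E\ge\bb E\sum_{t=1}^{R-1}\norm{X_{r_{t+1}}-X_{r_t}}_2^2=\frac1R\sum_{r\ne r'}\norm{X_r-X_{r'}}_2^2=2\q V.\qedhere
\]
\end{proof}

\subsection{Convergence of ePIE}

The remainder in Lemma~\ref{l:step} is small only while the amplitudes stay close to those of $(x,w)$. We therefore have to control the drift of the amplitudes along $\q N$. By \eqref{eq:N}, $\RE(h-h^\perp)=(p,-p)$ for a real periodic $p$, and we set $A(h)=\norm p_\infty$. Every residue class modulo $s\bb Z^2$ has at least $R$ pixels in $\Omega$, so
\begin{equation}\label{eq:heavy}
\norm{(p,-p)}_*\ge cN\norm p_\infty .
\end{equation}

\begin{lemma}\label{l:round}
Let $D,A,\q Q$ be evaluated at the start of a round of ePIE and $D_+,A_+$ at its end. If $D+A$ is below a sufficiently small constant, then all steps of the round have $\eta\le\eta_0$, we have $\q E\le CD^2$, and
\begin{align}
D_+^2&\le D^2-c\q E+C(A^2+\q Q)D^2,\label{eq:Dplus}\\
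N|A_+-A|&\le C\big(A+\sqrt{\q Q}+\sqrt{\q E}\big)\sqrt{\q E}.\label{eq:Aplus}
\end{align}
\end{lemma}
\begin{proof}
Let the round start at $h^0$ and define
\[
\tilde h^t=(\tilde\phi^t,\tilde\theta^t)=h^t-\big(h^0-(h^0)^\perp\big)-(0,i\tau_t\one),
\]
where $\tau_t\in\bb R$ is chosen so that $\ip{i\one}{\tilde\theta^t}_n=0$. Then $\tilde h^0=(h^0)^\perp$ and $h^t-\tilde h^t\in\q N$. In particular, $D(h^t)\le\norm{\tilde h^t}_*$, and both sequences have the same residuals $\rho_t$. By \eqref{eq:centered},
\[
\norm{\tilde\theta^{t-1}}_2\le C\big(\rho_t+\norm{\tilde\phi^{t-1}_{[r_t]}}_2\big).
\]

Let $\eta_t$ and $\omega_t$ be the quantities of Lemma~\ref{l:step} at step $t$. Suppose that $\eta:=\max_{t\le T}\eta_t\le\eta_1$ for a small constant $\eta_1\le\eta_0$. The vector $\tilde h^t$ is an orthogonal projection of $L_{r_t}\tilde h^{t-1}+\omega_t$. The factor $\beta$ in the bound for $\omega^v_t$ cancels the size of the weights $n_u$, and so
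\[
\norm{\tilde h^t}_*^2\le\norm{\tilde h^{t-1}}_*^2-c\rho_t^2+C\eta\rho_t\big(\rho_t+\norm{\tilde\phi^{t-1}_{[r_t]}}_2\big).
\]
Write $\q E_T=\sum_{t\le T}\rho_t^2$. By \eqref{eq:frozen}, $\sum_{t\le T}\norm{\tilde\phi^{t-1}_{[r_t]}}_2^2\le C(D^2+\q E_T)$. We sum over $t$ and use the inequalities of Cauchy--Schwarz and Young. For small $\eta_1$ this gives
\begin{equation}\label{eq:partial}
\norm{\tilde h^T}_*^2\le D^2-c\q E_T+C\eta^2D^2 .
\end{equation}
Thus $\q E_T\le CD^2$ and $\eta_{T+1}\le2A+C\norm{\tilde h^T}_*\le2A+CD$. The last bound also holds for $T=0$. If $D+A$ is small enough, induction shows that the assumed bound on $\eta$ holds for the whole round.

We now improve this bound. Lemma~\ref{l:poincare} and \eqref{eq:frozen} give $\norm{\RE\tilde\phi^{t}}_\infty\le C(\sqrt{\q Q}+\sqrt{\q E})$. Also $\norm{\RE\tilde\theta^{t-1}}_\infty\le\rho_t+\norm{\RE\tilde\phi^{t-1}}_\infty$. Hence
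\[
\eta\le C\big(A+\sqrt{\q Q}+\sqrt{\q E}\big).
\]
Inserting this into \eqref{eq:partial} and absorbing the term $C\q ED^2$ proves \eqref{eq:Dplus}.

Finally, let $\hat p$ be the change of $p$ during the round. Since $L_r$ is self-adjoint and fixes $\q N$, only the remainders contribute to it:
\[
\norm{(\hat p,-\hat p)}_*^2=\sum_{t=1}^{2R}\ip{(\hat p,-\hat p)}{\omega_t}_*\le C\norm{\hat p}_\infty\,\eta N\sqrt{\q E}.
\]
By \eqref{eq:heavy}, $N\norm{\hat p}_\infty\le C\eta\sqrt{\q E}$, which proves \eqref{eq:Aplus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We show that $Y=D+NA$ decreases in expectation. Suppose that $Y\le\varepsilon\Gamma^{-1/2}$ at the start of a round, where $\varepsilon$ is a small constant. For the moment, expectations are conditional on the earlier rounds, and $\overline{\q E}=\bb E\q E$. Lemma~\ref{l:round} applies to every realization. Hence Lemmas~\ref{l:poincare} and~\ref{l:order} give
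\[
D^2\le CR\q Q,\qquad\q Q\le C\Gamma\overline{\q E}.
\]
It follows that $(A^2+\q Q)D^2\le CY^2\q Q\le C\varepsilon^2\overline{\q E}$. For small $\varepsilon$, inequality \eqref{eq:Dplus} yields
\begin{equation}\label{eq:contract}
\bb ED_+^2\le D^2-c_1\overline{\q E}\le\Big(1-\frac c{\Gamma R}\Big)D^2,
\end{equation}
where $c_1>0$ does not depend on $\varepsilon$.

If $D=0$, the iteration is stationary. Otherwise Jensen's inequality gives $\bb ED_+\le D-c_1\overline{\q E}/(2D)$. On the other hand, \eqref{eq:Aplus} and $DA\le CY\sqrt{\q Q}$ imply
\[
DN\,\bb E|A_+-A|\le CY\Big(\sqrt{\q Q\overline{\q E}}+\overline{\q E}\Big)\le CY\sqrt\Gamma\;\overline{\q E}\le C\varepsilon\overline{\q E}.
\]
We fix $\varepsilon$ so small that $C\varepsilon\le c_1/2$. Then $\bb EY_+\le Y$.

Let $Y_k,D_k$ be the values after $k$ rounds. Let $k_*$ be the first $k$ with $Y_k>\varepsilon\Gamma^{-1/2}$, and put $G=\{k_*=\infty\}$. By \eqref{eq:heavy}, $Y_0\le C\norm{h^0}_*$, so $k_*>0$ if the constant $c$ in the theorem is small. For a deterministic order, $Y_k$ is nonincreasing and $k_*=\infty$. For random reshuffling, $Y_{\min\{k,k_*\}}$ is a nonnegative supermartingale, and therefore $\bb P(k_*<\infty)\le Y_0/\varepsilon$.

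Iterating \eqref{eq:contract} gives $\bb E[1_{\{k_*\ge k\}}D_k^2]\le(1-c/(\Gamma R))^kD_0^2$, which implies the stated rate. In particular, $\sum_kD_k<\infty$ almost surely on $G$, and we remove the exceptional null set from $G$. In the round that starts with error $D_k$, the path of the iterates has length at most $C\sum_t\rho_t\le CND_k$. Hence $h^t$ converges on $G$, and its limit lies in $\q N$.
\end{proof}

\subsection{Lower bounds}

\subsubsection{Preparations and arbitrary sequences}

It suffices to treat the linear iteration $h^t=L_{r_t}h^{t-1}$ and to find a nonzero, purely imaginary $h^0\in\q N^\perp$ with
\begin{equation}\label{eq:goal}
\norm{h^T}_*\ge\tfrac34\norm{h^0}_*\qquad\text{for all }T\le cSR .
\end{equation}
Indeed, for fixed $N$ there are finitely many sequences of this length. By Lemma~\ref{l:step}, the ePIE iterates started at $\varepsilon h^0$ equal $\varepsilon h^t+o(\varepsilon)$ as $\varepsilon\to0$, uniformly over these sequences.

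The linear iterates stay in $\q N^\perp$ and their norms are nonincreasing. Using \eqref{eq:descent} and $(0,i\one)\in\q N$, we get
\begin{equation}\label{eq:budget}
\sum_{t\ge1}\rho_t^2\le C\norm{h^0}_*^2,\qquad\ip{i\one}{\theta^t}_n=0 .
\end{equation}

In parts 1--3 we choose a purely imaginary $f\in\bb C^\Omega$, start at $h^0=(f,0)^\perp$ and follow the moment
\[
J_t=\ip{(f,0)}{h^t}_*=\ip{h^0}{h^t}_* .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:goal} holds whenever $|J_T-J_0|\le\frac14\norm{h^0}_*^2$. Let $g_t$ be the vector $g$ of Lemma~\ref{l:step} at step $t$. It drives both the object and the window, so
\begin{equation}\label{eq:exchange}
J_t-J_{t-1}=-\ip{f_{[r_t]}}{g_t}=\ip{f_{[r_t]}}{\theta^t-\theta^{t-1}}_n .
\end{equation}
Summation by parts gives the identity on which parts 2 and 3 rest:
\begin{equation}\label{eq:parts}
J_T-J_0=\ip{f_{[r_T]}}{\theta^T}_n-\ip{f_{[r_1]}}{\theta^0}_n-\sum_{t=1}^{T-1}\ip{f_{[r_{t+1}]}-f_{[r_t]}}{\theta^t}_n .
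\end{equation}

To bound $\norm{h^0}_*$ from below, let $d=s\lfloor N/4\rfloor\ev_2$ and let $\Omega_0$ consist of the pixels with $|j_2/(sN)-1/2|\le1/50$. For large $N$ there are at least $cR$ of them, and $\Omega_0\pm d\subset\Omega$. Second differences with step $d$ annihilate the object components in \eqref{eq:N}. Hence, for every $\theta$,
\begin{equation}\label{eq:second}
\norm{(f,\theta)^\perp}_*\ge cN\min_{j\in\Omega_0}|f_{j+d}-2f_j+f_{j-d}| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:lower}, part 1]
Take $f_j=ij_2^2$. Then $\norm{h^0}_*\ge cN^3$ by \eqref{eq:second}, and $\norm{Pf_{[r]}}_2\le CN$. Since $g_t=Pg_t$, equations \eqref{eq:budget} and \eqref{eq:exchange} give $|J_T-J_0|\le CN\sqrt T\norm{h^0}_*$. This is at most $\frac14\norm{h^0}_*^2$ for $T\le cN^4=cR^2$.
\end{proof}

For the next two parts, let $\mu_\ell(j)$ be the mean of $u_\ell$, with weights $n_u$, over all $u\in W$ congruent to $j$ modulo $s\bb Z^2$. This is a bounded periodic function of $j$. Put
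\[
a_{\ell,u}=\beta n_u\,(u_\ell-\mu_\ell(u)),\qquad
\sigma_\ell=\sum_ua_{\ell,u}u_\ell=\beta\sum_un_u(u_\ell-\mu_\ell(u))^2 .
\]
The coefficients $a_{\ell,u}$ are bounded and sum to zero over each residue class. Since $s<\delta$, we have $c\le\sigma_\ell\le C$.

\subsubsection{Neighbor walks}

We show that a quadratic phase moment of the object is almost conserved along any neighbor walk.

\begin{proof}[Proof of Theorem~\ref{t:lower}, part 2]
Take
\[
f_j=i\sum_{\ell=1}^2\frac{(j_\ell-\mu_\ell(j))^2}{2\sigma_\ell}.
\]
Again $\norm{h^0}_*\ge cN^3$ and $\norm{Pf_{[r]}}_2\le CN$. Let $b_t$ be the mean of $\IM(\phi^t_{[r_t]}+\theta^t)$, so that $|b_t|\le C\norm{h^0}_*$. Step $t$ changes $h$ by $O(\rho_t)$, and therefore
\begin{equation}\label{eq:blockphase}
\phi^t_{[r_t]}+\theta^t=ib_t\one+O(\rho_t),\qquad
\phi^t_{[r_{t+1}]}+\theta^t=ib_{t+1}\one+O(\rho_{t+1}).
\end{equation}
We claim that
\begin{equation}\label{eq:telescope}
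\beta\ip{f_{[r_{t+1}]}-f_{[r_t]}}{\theta^t}_n=b_t-b_{t+1}+O(\rho_t+\rho_{t+1}).
\end{equation}
If $r_{t+1}=r_t$, this follows directly from \eqref{eq:blockphase}. Let $r_{t+1}=r_t\pm s\ev_\ell$. Up to an imaginary constant, the entries of $f_{[r_{t+1}]}-f_{[r_t]}$ are $\pm is(u_\ell-\mu_\ell(u))/\sigma_\ell$. By \eqref{eq:budget}, the left-hand side of \eqref{eq:telescope} equals
\begin{equation}\label{eq:ramp}
\pm\frac s{\sigma_\ell}\sum_ua_{\ell,u}\IM\theta^t_u .
\end{equation}
Comparing the two relations \eqref{eq:blockphase} at a common pixel gives
\[
\IM\theta^t_{u\pm s\ev_\ell}-\IM\theta^t_u=b_t-b_{t+1}+O(\rho_t+\rho_{t+1})
\]
whenever both indices lie in $W$. So on each set $W\cap(u+s\bb Z\ev_\ell)$, the function $\IM\theta^t$ equals a constant plus $\pm(b_t-b_{t+1})u_\ell/s$, up to $O(\rho_t+\rho_{t+1})$. Because $|w|$ is separable, the coefficients $a_{\ell,u}$ sum to zero over each such set. The constants therefore drop out of \eqref{eq:ramp}, and the definition of $\sigma_\ell$ gives \eqref{eq:telescope}.

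We insert \eqref{eq:telescope} into \eqref{eq:parts}. The terms $b_t-b_{t+1}$ telescope. By \eqref{eq:budget}, we may replace $f_{[r]}$ by $Pf_{[r]}$ in the two boundary terms, so these are at most $CN\beta^{-1/2}\norm{h^0}_*$. Using $\beta^{-1}\le CR$, we obtain
\[
|J_T-J_0|\le C\big(N^2+\beta^{-1}\sqrt T\big)\norm{h^0}_* .
\]
For large $N$ and $T\le c\beta^2N^6=c\beta^2R^3$, this is at most $\frac14\norm{h^0}_*^2$.
\end{proof}

\subsubsection{Line-by-line orders}

\begin{proof}[Proof of Theorem~\ref{t:lower}, part 3]
Fix a smooth function $B:\bb R\to[0,1]$ supported in $[0.4,0.6]$ and equal to one on $[0.45,0.55]$. Take
\[
f_j=iB\Big(\frac{j_2-\mu_2(j)}{sN}\Big).
\]
For large $N$, \eqref{eq:second} gives $\norm{h^0}_*\ge cN$. The vector $f_{[r]}$ depends only on the row of $r$ and vanishes in the first and the last row.

Consider one sweep. Let $\phi$ be the object error at its start, $\q E$ the sum of its squared residuals, and $\vartheta^{k_2}$ the window error after row $k_2$. Applying \eqref{eq:block} to each row gives
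\begin{equation}\label{eq:rows}
\sum_{k_1,k_2}\norm{P(\phi_{[s(k_1,k_2)]}+\vartheta^{k_2})}_2^2\le C\Delta^2,\qquad\Delta:=(1+\beta N)\sqrt{\q E}.
\end{equation}
Averaging over $k_1$ and using \eqref{eq:centered} and the Cauchy--Schwarz inequality, we deduce
\[
\sum_{k_2}\norm{\vartheta^{k_2}}_2\le C(\Delta+\norm\phi_2).
\]
When the scan passes from row $k_2$ to row $k_2\pm1$, Taylor's formula shows that $f_{r+u}$ changes by an imaginary constant plus
\[
\pm\frac{iB''(k_2/N)}{sN^2}(u_2-\mu_2(u))+O(N^{-3}).
\]
The sign is the same throughout the sweep. By \eqref{eq:budget} and \eqref{eq:parts}, the sweep changes $J$ by
\begin{equation}\label{eq:sweepchange}
\mp\frac1{\beta sN^2}\sum_{k_2}B''(k_2/N)\sum_ua_{2,u}\IM\vartheta^{k_2}_u+O\Big(\frac{\Delta+\norm\phi_2}{\beta N^3}\Big).
\end{equation}

Let $\lambda_{k_1}=B(k_1/N)/\sum_{k}B(k/N)$. These weights sum to one and are $O(1/N)$. In \eqref{eq:sweepchange} we replace $\vartheta^{k_2}$ by $-\sum_{k_1}\lambda_{k_1}\phi_{[s(k_1,k_2)]}$. Since $\sum_ua_{2,u}=0$, inequality \eqref{eq:rows} bounds the resulting error by $C\Delta/(\beta N^2)$. The main term becomes
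\[
\pm\frac1\beta\sum_{j\in\Omega}\IM\phi_j\sum_{u\in W,\;u\equiv j}a_{2,u}\,\Xi(j-u),
\qquad\Xi(s(k_1,k_2))=\frac{\lambda_{k_1}B''(k_2/N)}{sN^2}.
\]
The function $\Xi$ is defined on all of $s\bb Z^2$ and vanishes outside $\q R$. Its values at neighboring points differ by $O(N^{-4})$. As the coefficients $a_{2,u}$ sum to zero over each residue class, the inner sum is $O(N^{-4})$. Moreover, $\sum_j|\phi_j|\le CN\norm\phi_2$. Altogether, one sweep changes $J$ by at most
\[
\frac{C\norm{h^0}_*}{\beta N^3}+C\Big(\frac1{\beta N^2}+\frac1N\Big)\sqrt{\q E}.
\]

We sum over $K\le c_2\beta N^4$ sweeps, where $c_2\le1$. By \eqref{eq:budget}, the values of $\sqrt{\q E}$ add up to at most $C\sqrt K\norm{h^0}_*$. Since $\beta^{-1/2}\le CN$, it follows that
\[
|J_{KR}-J_0|\le C\sqrt{c_2}\,N\norm{h^0}_* .
\]
For small $c_2$ this is at most $\frac14\norm{h^0}_*^2$. The norms are nonincreasing, so \eqref{eq:goal} also holds within the sweeps.
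\end{proof}

\subsubsection{The back-and-forth raster}

Here we use an error that varies slowly along the whole raster path, including the returns from the end of one row to the start of the next.

\begin{proof}[Proof of Theorem~\ref{t:lower}, part 4]
Take $f_j=i(j_1+Nj_2)^2$ and $h^0=(f,-f_{[r_1]})^\perp$. By \eqref{eq:second}, $\norm{h^0}_*^2\ge cR^5$. During the first sweep,
\[
f_{r_t+u}=i\big(s(t-1)+u_1+Nu_2\big)^2,
\]
and hence $\norm{P(f_{[r_{t+1}]}-f_{[r_t]})}_2\le CN$ for $1\le t\le R$. Note that $r_{R+1}=r_R$.

We first bound the sum $\q E$ of squared residuals in this sweep. Adding an element of $\q N$ to the starting point does not change the residuals. So, for this purpose, let $(\phi^t,\theta^t)$ be the linear iterates started at $(f,-f_{[r_1]})$. Let $\hat h^t$ and $(0,\hat f_t)$ be the orthogonal projections of
\[
(\phi^t,\theta^t)-(f,-f_{[r_{t+1}]})\qquad\text{and}\qquad(0,f_{[r_{t+1}]}-f_{[r_t]})
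\]
onto the complement of $(0,i\one)$. Since $L_{r_t}$ fixes $(f,-f_{[r_t]})$ and commutes with this projection,
\[
\hat h^0=0,\qquad\hat h^t=L_{r_t}\hat h^{t-1}+(0,\hat f_t).
\]
The residual of $\hat h^{t-1}$ at $r_t$ is $\rho_t$. The window component of $L_{r_t}\hat h^{t-1}$ equals $\theta^t+f_{[r_t]}$ up to an imaginary constant. By \eqref{eq:centered}, its Euclidean norm is at most $C(\rho_t+\tilde\rho_t)$, and $\norm{\hat f_t}_2\le CN$. Therefore
\[
\norm{\hat h^t}_*^2\le\norm{\hat h^{t-1}}_*^2-c\rho_t^2+C\beta^{-1}N(\rho_t+\tilde\rho_t)+C\beta^{-1}N^2 .
\]
Summing over the sweep and using \eqref{eq:frozen} gives $c\q E\le C\beta^{-1}R\sqrt{\q E}+C\beta^{-1}R^2$. Thus $\q E\le C\beta^{-2}R^2$.

Let $U=L_{r_R}\cdots L_{r_1}$ be the forward sweep. By \eqref{eq:descent},
\[
\norm{Uh^0}_*^2\ge\big(1-C\beta^{-2}R^{-3}\big)\norm{h^0}_*^2 ,
\]
where $\beta^{-2}R^{-3}\le C/R$ is small for large $N$. The factors of $U$ are self-adjoint, so the backward sweep is $U^*$. After $K$ sweeps, the squared norm of the error is therefore $\ip{h^0}{(U^*U)^Kh^0}_*$. The operator $U^*U$ is positive semidefinite. The spectral theorem and Jensen's inequality give
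\[
\ip{h^0}{(U^*U)^Kh^0}_*\ge\big(1-C\beta^{-2}R^{-3}\big)^K\norm{h^0}_*^2 .
\]
This proves \eqref{eq:goal} for the first $c\beta^2R^3$ sweeps.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that ePIE with constant step sizes converges locally to the true object and window, up to the ambiguities of the data. This answers the question of \cite{M23} for exact, oversampled data near a solution. The two customary rules for the order lead to different complexities. Random reshuffling is optimal, while sequential orders can lose a factor between $R$ and $R^2$ unless the window step size is reduced.

Several questions remain open. Our initial error is small in an unnormalized $\ell_2$ norm, so the theorem does not cover a guess that is off by a fixed amount in every pixel of a large object. The constants depend on the window and on the conditioning of the individual patterns, and may be poor for large windows. Noisy data, patterns without oversampling, irregular scans and rPIE \cite{MJL} are not treated. Finally, for the raster order repeated in one direction, our bounds leave the number of sweeps between $R^2$ and $R^3$.

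\end{document}
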